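\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hopf}{\mathcal{H}}
\newcommand{\HopfInv}{\mathcal{H}^\star}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\Tracks}{\operatorname{Tracks}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lt}{\mathrm{left}}
\newcommand{\rt}{\mathrm{right}}

\title{Bayes Acts for Paths and Time Series: A Short Proof}
\author{Claude}
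\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast for a trajectory can be scored by comparing the signature of the
observed path with an optimal summary of the forecast, its Bayes act. The main
theorem of Bonnier and Oberhauser on such scores states that Bayes acts exist,
are unique for strictly convex losses, and are compatible with concatenation and
time reversal. We give a short proof. In the topology of coordinatewise
convergence, a single sample path forces a minimizing sequence to have a
convergent subsequence. No tightness of the forecast, no bound on signatures, and
no norm inequality for products is needed.
\end{abstract}

\section{Introduction}

Every decision problem in which optimal actions exist gives rise to a proper
scoring rule \cite{GD,Dawid}. Bonnier and Oberhauser \cite{BO} use this to score
forecasts of unparametrized paths, which they call tracks. An action is a tensor
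series $m$, and a track $\bx$ with signature $\Phi(\bx)$ incurs the loss
$L(\Phi(\bx)m^{-1})$ or $L(m^{-1}\Phi(\bx))$ for a convex function $L$. The
construction rests on \cite[Theorem 4.2]{BO}, which provides the optimal actions
and describes their symmetries. The purpose of this note is to simplify the proof
of that theorem, whose substantial part is existence.

\paragraph{The Cost of Working with a Norm.}
The original proof shows that the expected loss is coercive for the $\ell^2$
norm. This calls for a lower bound on $\|\Phi(\bx)u\|$ in terms of $\|u\|$ that
is uniform over a set of tracks of positive probability. The bound is derived
from a norm inequality for products, the tightness of Borel measures on Polish
spaces, and a bound for inverse signatures on a compact set.

\paragraph{One Sample is Enough.}
All of this can be skipped by using compactness in place of boundedness. For
coordinatewise convergence, the sublevel sets of $L$ are compact, and
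multiplication is continuous because it is given by polynomials. Given a
minimizing sequence $(u_k)$ of inverse actions, Fatou's lemma supplies one track
$\bx$ for which $\Phi(\bx)u_k$ returns infinitely often to a sublevel set.
Cancelling $\Phi(\bx)$ gives a convergent subsequence of $(u_k)$, and the same
Fatou inequality shows that its limit is optimal.

\paragraph{Outline.}
Section~\ref{sec:scoring} recalls Bayes acts and shows the idea for vectors.
Section~\ref{sec:structure} fixes notation for tracks and signatures.
Section~\ref{sec:main} states and proves the theorem. Like the original, the
proof uses lower semicontinuity of $L$. This is left implicit in \cite{BO}.
Appendix~\ref{app} shows that it holds for every Borel loss considered there, and
that existence can fail if $L$ is not Borel.

\subsection{Related Work}

The closest work is \cite{BO}, which contains the only earlier proof that we
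know. From it we keep the substitution $u=m^{-1}$, which makes the problem
convex, the use of weak compactness in $\ell^2$, and the changes of variables
behind the symmetries. What we replace is the existence argument.

Combining a minimizing sequence with Fatou's lemma is the classical direct method
of the calculus of variations. Brehmer and Gneiting \cite[Theorems 2 and 3]{BG}
apply it to general Bayes acts. They assume a compact action space or a coercive
expected loss; the first fails here, and the second is the step that we avoid.
Jaffe \cite{Jaffe} uses the direct method with an auxiliary weak convergence for
Fr\'echet means in metric spaces.

Signatures go back to Chen \cite{Chen}, and the topology that coordinatewise
convergence induces on tracks is studied by Cass and Turner \cite{CT}. Finally,
Clausel et al.\ \cite{Clausel} prove existence, uniqueness, and equivariance for
the group barycenter of a random signature. That is a different summary, defined
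by an equation rather than by minimization.

\section{Bayes Acts and Proper Scoring Rules}\label{sec:scoring}

Let $\Le:\mathcal X\times\mathcal A\to[0,\infty]$ be a loss function on an
outcome space $\mathcal X$ and an action space $\mathcal A$, measurable in the
outcome. A \emph{Bayes act} for a probability measure $\mu$ on $\mathcal X$ is a
minimizer of
\[
  a\mapsto\E_{X\sim\mu}[\Le(X,a)].
\]
Choosing a Bayes act $a_\mu$ for each $\mu$ defines the scoring rule
$s(x,\mu)\coloneqq\Le(x,a_\mu)$. By the definition of $a_\nu$ we have
$\E_{X\sim\nu}[s(X,\nu)]\le\E_{X\sim\nu}[s(X,\mu)]$, that is, $s$ is
\emph{proper}.

\paragraph{A Toy Example: Location Losses.}
Take $\mathcal X=\mathcal A=\R^n$ and $\Le(x,a)=L(x-a)$, where $L\ge0$ has
compact sublevel sets. If $\E[L(X-a_k)]$ is bounded in $k$, then by Fatou's lemma
$\liminf_kL(x-a_k)<\infty$ for some $x$. Hence $(x-a_k)$ has a convergent
subsequence, and so does $(a_k)$. The last step uses only that translations are
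homeomorphisms, which remains true in the non-commutative group of the next
section.

\section{Structure of Tracks and Their Signatures}\label{sec:structure}

\paragraph{The Algebra $\Hopf$ and the Group $\HopfInv$.}
Let
\[
  \Hopf\coloneqq\prod_{j\ge0}(\R^n)^{\otimes j},\qquad
  (\bs\bt)_j\coloneqq\sum_{i=0}^j\bs_i\otimes\bt_{j-i},\qquad
  \HopfInv\coloneqq\{\bt\in\Hopf:\bt_0=1\}.
\]
The set $\HopfInv$ is convex. It is also a group, with unit
$\one=(1,0,0,\ldots)$ and inverse $\bt^{-1}=\sum_{i\ge0}(\one-\bt)^i$, a finite
sum in each degree.

We give $\Hopf$ the product topology, so \emph{convergence means convergence of
each coordinate}. This topology is Polish and $\HopfInv$ is closed.
Multiplication is continuous, since each coordinate of $\bs\bt$ is a polynomial
in finitely many coordinates of $\bs$ and $\bt$.

We write $\|\bt\|\coloneqq(\sum_j|\bt_j|^2)^{1/2}\in[0,\infty]$, where $|\cdot|$
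is the Euclidean norm, and $\ell^2\subset\Hopf$ for the Hilbert space on which
$\|\cdot\|$ is finite.

\paragraph{The Antipode.}
The linear map $\alpha:\Hopf\to\Hopf$ acts in degree $j$ by
\[
  v_1\otimes\cdots\otimes v_j\mapsto(-1)^jv_j\otimes\cdots\otimes v_1.
\]
By inspection $\alpha^2=\mathrm{id}$, $\alpha(\one)=\one$, and
$\alpha(\bs\bt)=\alpha(\bt)\alpha(\bs)$. Hence $\alpha$ restricts to a bijection
of $\HopfInv$ with $\alpha(m^{-1})=\alpha(m)^{-1}$.

\paragraph{The Signature Map.}
The signature of a continuous path $\bx:[0,T]\to\R^n$ of bounded variation is
\[
  \Phi(\bx)\coloneqq\Big(\int_{0\le t_1<\cdots<t_j\le T}
  d\bx(t_1)\otimes\cdots\otimes d\bx(t_j)\Big)_{j\ge0}\in\HopfInv.
\]
Write $\bx\star\by$ for $\bx$ followed by $\by$, and $\overleftarrow\bx$ for
$\bx$ run backwards. Then \cite{Chen}
\begin{equation}\label{eq:chen}
  \Phi(\bx\star\by)=\Phi(\bx)\Phi(\by),\qquad
  \Phi(\overleftarrow\bx)=\alpha(\Phi(\bx)).
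\end{equation}
For the first identity, split the domain of integration according to how many
$t_i$ precede the junction. For the second, substitute $t_i\mapsto T-t_i$.

A \emph{track} is a path modulo tree-like equivalence, a relation that disregards
parametrization and retraced excursions. We only need that $\Phi$, concatenation,
and reversal are well defined on the set $\Tracks$ of these classes \cite{HL}. Of
a random track $\bX$ we only ask that $\Phi(\bX)$ is measurable. This covers the
Borel laws for any topology that makes $\Phi$ continuous.

\section{Bayes Acts for Tracks and Paths}\label{sec:main}

\paragraph{The Left and Right Losses.}
We call $L:\Hopf\to[0,\infty]$ \emph{coercive} if $L(\bt)\to\infty$ whenever
$\|\bt\|\to\infty$, that is, if each sublevel set $\{L\le c\}$, $c<\infty$, is
bounded in norm. This forces $L=\infty$ outside $\ell^2$, which is why we allow
infinite values. The proof in \cite{BO} works with a real-valued function on
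$\ell^2$, and we regard such a function as extended by $\infty$. Strict convexity
refers to the set where $L$ is finite.

\begin{definition}\label{def:acts}
Let $L:\Hopf\to[0,\infty]$ be convex and Borel, with $\one$ as its only
minimizer. For $\bx\in\Tracks$ and $m\in\HopfInv$ put
\[
  \Le^\lt(\bx,m)\coloneqq L(m^{-1}\Phi(\bx)),\qquad
  \Le^\rt(\bx,m)\coloneqq L(\Phi(\bx)m^{-1}).
\]
For a random track $\bX$ with law $\mu$, let $A^\lt_\mu$ and $A^\rt_\mu$ be the
sets of Bayes acts in $\HopfInv$ for these two losses.
\end{definition}

These sets depend only on the law of $\Phi(\bX)$. Given a second random track
$\bY$, we define $A^\lt_{\bX|\bY}$ and $A^\rt_{\bX|\bY}$ from a regular
conditional law of $\Phi(\bX)$ given $\bY$, which exists because $\HopfInv$ is
Polish. Stating the symmetries for sets covers non-unique Bayes acts as well.

\begin{theorem}[{\cite[Theorem 4.2]{BO}}]\label{thm:main}
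In the setting of Definition~\ref{def:acts} the following hold.
\begin{enumerate}
\item\label{itm:exist}
  Let $L$ be coercive and lower semicontinuous on $(\ell^2,\|\cdot\|)$; the
  latter is automatic if $L$ is finite on $\ell^2$, as in \cite{BO}
  (Proposition~\ref{prop:auto}). If $\E_{\bX\sim\mu}[L(\Phi(\bX))]<\infty$, then
  $A^\lt_\mu$ and $A^\rt_\mu$ are non-empty. If moreover $L$ is strictly convex,
  each has exactly one element.
\item\label{itm:dirac}
  For every track $\bx$ we have
  $A^\lt_{\delta_\bx}=A^\rt_{\delta_\bx}=\{\Phi(\bx)\}$.
\item\label{itm:concat}
  For random tracks $\bX$ and $\bY$ with any joint law, almost surely
  \[
    A^\lt_{\bY\star\bX|\bY}=\Phi(\bY)\,A^\lt_{\bX|\bY},\qquad
    A^\rt_{\bX\star\bY|\bY}=A^\rt_{\bX|\bY}\,\Phi(\bY).
  \]
\item\label{itm:reverse}
  If $L\circ\alpha=L$, and $\overleftarrow\mu$ is the law of
  $\overleftarrow\bX$ for $\bX\sim\mu$, then
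  \[
    A^\rt_{\overleftarrow\mu}=\alpha(A^\lt_\mu),\qquad
    A^\lt_{\overleftarrow\mu}=\alpha(A^\rt_\mu).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
(\ref{itm:exist}) Each sublevel set of $L$ is a bounded, closed, convex subset of
the Hilbert space $\ell^2$, hence weakly compact \cite[Corollary 3.22]{Brezis}.
Coordinates are weakly continuous, so the sublevel sets are compact in $\Hopf$.
In particular they are closed, so $L$ is lower semicontinuous on $\Hopf$.

We treat right acts; for left acts, reverse all products. With $u=m^{-1}$, we
have to minimize $\psi(u)\coloneqq\E[L(\Phi(\bX)u)]$ over $\HopfInv$. Let
$r\coloneqq\inf\psi\le\psi(\one)<\infty$. By Fatou's lemma, every sequence with
$\psi(u_k)\to r$ satisfies
\begin{equation}\label{eq:fatou}
  \E\Big[\liminf_{k}L(\Phi(\bX)u_k)\Big]\le r.
\end{equation}
Take such a sequence. The lower limit in \eqref{eq:fatou} is finite for at least
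one track $\bx$. So $\Phi(\bx)u_k$ lies in a fixed sublevel set for infinitely
many $k$, and therefore converges along a subsequence. Multiplying by
$\Phi(\bx)^{-1}$ shows that $u_k$ converges along this subsequence to some
$u\in\HopfInv$, and then $\Phi(\by)u_k\to\Phi(\by)u$ for \emph{every} track
$\by$. Lower semicontinuity of $L$ and \eqref{eq:fatou}, applied to the
subsequence, give $\psi(u)\le r$. Thus $u^{-1}\in A^\rt_\mu$.

Suppose that $L$ is strictly convex and $v\ne u$ is another minimizer. The points
$\Phi(\bX)u$ and $\Phi(\bX)v$ are distinct because $\Phi(\bX)$ is invertible, and
almost surely $L$ is finite at both. Hence
$\psi(\frac{u+v}2)<\frac12\psi(u)+\frac12\psi(v)=r$, a contradiction.

(\ref{itm:dirac}) Either loss is minimal exactly when the argument of $L$ is
$\one$, that is, when $m=\Phi(\bx)$.

(\ref{itm:concat}) By \eqref{eq:chen}, the factor $\Phi(\by)$ cancels in
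\[
  \Le^\lt(\by\star\bx,\Phi(\by)m)=\Le^\lt(\bx,m),\qquad
  \Le^\rt(\bx\star\by,m\Phi(\by))=\Le^\rt(\bx,m).
\]
Integrate against the conditional law given $\bY=\by$. The bijections
$m\mapsto\Phi(\by)m$ and $m\mapsto m\Phi(\by)$ of $\HopfInv$ match the expected
losses, so they match the minimizers.

(\ref{itm:reverse}) By \eqref{eq:chen} and $L\circ\alpha=L$,
\[
  \Le^\rt(\overleftarrow\bx,\alpha(m))
  =L\big(\alpha(\Phi(\bx))\,\alpha(m^{-1})\big)
  =L\big(\alpha(m^{-1}\Phi(\bx))\big)
  =\Le^\lt(\bx,m).
\]
Since $\alpha$ is a bijection of $\HopfInv$, integrating gives the first
identity. For the second, replace $\mu$ by $\overleftarrow\mu$ in the first and
apply $\alpha$.
\end{proof}

\begin{remark}
The proof of item~\ref{itm:exist} uses nothing about $\Phi(\bX)$ except that it
is a random element of $\HopfInv$. It therefore applies unchanged to signatures
of Brownian motion or of rough paths. It also applies to series truncated at a
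fixed degree, and to any non-zero measure in place of a probability measure.
\end{remark}

\begin{remark}
Avoiding norm estimates also removes a faulty step. The coercivity argument in
the arXiv version of \cite{BO} uses $\|\bs\bt\|\le\|\bs\|\|\bt\|$. For
$\bs=\bt=\one+e_1$, with $e_1\in\R^n$ a unit vector, the two sides are $\sqrt6$
and $2$. A valid substitute is $\|\bs\bt\|\le(\sum_j|\bs_j|)\|\bt\|$, and
likewise for $\bt\bs$. Together with the factorial decay of $\Phi(\bx)^{\pm1}$,
it shows that $\Phi(\bx)u\in\ell^2$ if and only if $u\in\ell^2$. So our
minimizers of $\psi$ are exactly its minimizers over $\HopfInv\cap\ell^2$, which
are the ones sought in \cite{BO}. Our proof does not use this fact.
\end{remark}

\appendix
\section{Regularity of the loss}\label{app}

The statement in \cite{BO} mentions neither measurability nor lower
semicontinuity of $L$, although its proof uses the latter when it applies Fatou's
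lemma. The two results below show that Theorem~\ref{thm:main} gives up nothing by
making them explicit. Note that the norm and the product topology have the same
Borel sets on $\ell^2$, because $\ell^2$ is separable and its closed balls are
closed in $\Hopf$.

The first result is a case of the known automatic continuity of measurable convex
functions \cite{FS}. We recall the standard argument.

\begin{proposition}\label{prop:auto}
A convex Borel function $L:\ell^2\to[0,\infty)$ is lower semicontinuous for the
norm.
\end{proposition}

\begin{proof}
Fix $\bt\in\ell^2$. The sets $C_N=\{h:L(\bt+h)\le N,\ L(\bt-h)\le N\}$,
$N\in\mathbb N$, are Borel, convex, and symmetric, and they cover $\ell^2$. By
Baire's theorem some $C_N$ is non-meagre. Pettis' theorem
\cite[Theorem 9.9]{Kechris} says that $C-C$ is a neighbourhood of $0$ for every
non-meagre Borel set $C$. So $C_N=\frac12(C_N-C_N)$ contains a ball
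$\{\|h\|\le\rho\}$ with $\rho>0$. For $\varepsilon>0$ and
$\|h\|\le\varepsilon\rho$, convexity gives
\[
  L(\bt)\le(1+\varepsilon)L(\bt)
  \le L(\bt+h)+\varepsilon L(\bt-h/\varepsilon)
  \le L(\bt+h)+\varepsilon N.\qedhere
\]
\end{proof}

For a finitely supported $\mu$, expected losses make sense even if $L$ is not
Borel. In that generality existence fails.

\begin{proposition}
For $n=1$ there are a strictly convex, coercive $L:\ell^2\to[0,\infty)$ with
unique minimizer $\one$, and a law $\mu$ carried by two tracks, for which no
Bayes act exists.
\end{proposition}

\begin{proof}
Identify $\Hopf$ with the commutative algebra of real formal power series in $z$.
Let $\mu$ give equal weight to a constant track and to the segment from $0$ to
$1$, whose signatures are $1$ and $e^z$. For $L_0(\bt)=\|\bt-\one\|^2$ and
$u\in\HopfInv\cap\ell^2$, Parseval's identity gives the expected loss of $u^{-1}$
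as
\[
  \psi_0(u)=\frac1{2\pi}\int_{-\pi}^{\pi}|u(e^{i\theta})|^2w(\theta)\,d\theta-1,
  \qquad w(\theta)=\tfrac12\big(1+e^{2\cos\theta}\big).
\]
Outside $\ell^2$ it is infinite. By Theorem~\ref{thm:main}, $\psi_0$ has a unique
minimizer $v$.

We claim that $v$ is not an entire function. Differentiating
$\psi_0(v(1+\varepsilon z^k))$ at $\varepsilon=0$ shows that the even function
$|v(e^{i\theta})|^2w(\theta)$ is orthogonal to $\cos k\theta$ for all $k\ge1$.
Hence it equals a constant $c>0$ almost everywhere. If $v$ were entire, then
\[
  v(z)\,v(1/z)\,\big(1+e^{z+1/z}\big)=2c
\]
would hold on the unit circle, and therefore on $\mathbb C\setminus\{0\}$. But
the left side vanishes where $z+1/z=i\pi$.

Using a Hamel basis, choose a linear functional $\lambda:\ell^2\to\R$ that
vanishes on the entire functions and has $\lambda(v)=1$. Then $L=L_0+\lambda^2$
is strictly convex and coercive, with unique minimizer $\one$. Its expected loss
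$\psi$ satisfies $\psi\ge\psi_0$, with equality at polynomials. The Taylor
polynomials of $v$ converge to $v$ in norm and $\psi_0$ is norm continuous, so
$\inf\psi=\psi_0(v)$. Only $v$ could attain this value, yet
$\psi(v)\ge\psi_0(v)+\frac12$.
\end{proof}

\end{document}
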